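# Optimal Rounding of the Semidefinite Relaxation for Network Response with Nonnegative Scores

Claude

*Autonomous unpublished manuscript*

**Abstract**

Su, Gionis and Rousu predict which nodes of a network respond to an action by rounding a semidefinite relaxation that ignores activation order. For nonnegative scores, their rounding recovers in expectation a 0.796 fraction of the value of the relaxation. We determine how far this constant can be raised: the integrality ratio of the relaxation is exactly $2\sqrt2-2=0.8284\ldots$. A three-node network shows that no rounding can do better, and a new rounding attains the bound. The same constant is the integrality ratio of the Goemans–Williamson relaxations of MAX-DICUT and MAX-2-AND, without triangle inequalities.

We also show that the original algorithm is close to optimal, but not optimal. For nonnegative scores and an optimal vector solution, it always recovers in expectation a 0.827 fraction of the value of the relaxation. On a nine-node network it recovers less than 0.828.

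## 1. Introduction

A structured predictor must solve an optimization problem for every prediction it makes. In the SPIN model of Su et al. (2014), an action assigns scores to the edges of a network, and the prediction is the activated subnetwork of highest score. Their SDP inference labels the nodes by solving a semidefinite program and cutting the resulting vectors with a random hyperplane. The relaxation, the rounding and the guarantee of 0.796 follow the MAX-DICUT algorithm of Goemans & Williamson (1995).

For MAX-CUT, the limits of this method are understood. The analysis of hyperplane rounding is tight (Karloff, 1999; Alon et al., 2001), and its constant equals the integrality ratio of the relaxation (Feige & Schechtman, 2002). For MAX-DICUT, later work moved to a stronger relaxation, which includes triangle inequalities (Feige & Goemans, 1995; Lewin et al., 2002). That relaxation gives 0.87446 for MAX-DICUT and 0.87414 for MAX-2-AND (Brakensiek et al., 2023). These guarantees do not apply to the relaxation that SPIN solves, whose integrality ratio has, to our knowledge, not been determined.

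We show that for nonnegative scores this ratio is $2\sqrt2-2$ (Theorem 1). The extremal network is simple enough that it may have been noticed before, and the main work is the matching rounding. We then locate the constant of plain hyperplane rounding between 0.827 and 0.828 (Theorems 2 and 3). In contrast to MAX-CUT, the classical analysis is therefore not tight, and the classical rounding is not optimal.

Our rounding uses a rotation of the vectors, an idea of Feige & Goemans (1995), and it is a mixture of threshold roundings in the sense of Lewin et al. (2002). Its analysis first shows that worst cases lie on the boundary of the feasible region, a plan also followed for MAX-2-SAT by Brakensiek et al. (2024).

## 2. Preliminaries

Each edge $(u,v)$ of a directed network carries scores $s_{\mathtt{pp}}$, $s_{\mathtt{pn}}$ and $s_{\mathtt{nn}}$. A labelling of the nodes by $\mathtt p$ (activated) and $\mathtt n$ earns on each edge the score matching the labels of its endpoints. The pair $\mathtt{np}$ earns nothing. We write $Z^*$ for the largest total. This is Problem (QP) of Su et al. (2014).

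We treat each score as the weight of a *clause*, meaning a conjunction of two literals of the form "$u$ is $\mathtt p$" or "$u$ is $\mathtt n$". Our guarantees hold for arbitrary clauses, that is, for MAX-2-AND. Our examples use only $s_{\mathtt{pn}}$, so they are MAX-DICUT instances. The results thus cover both the activation mode ($s_{\mathtt{nn}}=0$) and the negative-feed mode of SPIN.

**The relaxation.** We choose a unit vector $\mathbf v_0$ and a unit vector $\mathbf v_u$ for each node. The two literals of $u$ are represented by $\mathbf v_u$ and $-\mathbf v_u$. A clause with literal vectors $\mathbf l,\mathbf l'$ has *configuration*
$$(a,b,x)=(\mathbf v_0\cdot\mathbf l,\ \mathbf v_0\cdot\mathbf l',\ \mathbf l\cdot\mathbf l'),$$
and it contributes its weight times $S/4$, where
$$S=1+a+b+x.$$
The maximum total is $Z_R\ge Z^*$. The *integrality ratio* is the infimum of $Z^*/Z_R$ over nonzero instances. With $c_a=\sqrt{1-a^2}$, the set of all configurations is
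$$\Omega=\{(a,b,x): |a|,|b|\le1,\ |x-ab|\le c_ac_b\}.$$

All scores are assumed **nonnegative**. Some such assumption is necessary: a single edge whose only nonzero score is $s_{\mathtt{pp}}=-1$ has $Z^*=0$ and $Z_R=1/8$. The root of SPIN may be pinned to $\mathbf v_0$, in which case both roundings below activate it. In our examples its edges have score zero.

**Hyperplane rounding.** A node is activated if a random hyperplane through the origin leaves its vector on the side of $\mathbf v_0$. Three vectors fall on one side with probability $1-\Theta/2\pi$, where $\Theta$ is the sum of their pairwise angles (Goemans & Williamson, 1995). A clause is therefore satisfied with probability $P/4$, where
$$P=1+A(a)+A(b)+A(x),\qquad A(x)=\tfrac2\pi\arcsin x.$$

Throughout, $Z$ is the score of the rounded labelling, $b_+=\max(b,0)$, and $\alpha=2\sqrt2-2$.

## 3. Rounding the relaxation

### 3.1. A three-node obstruction

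**Lemma 1** *The path $u\to m\to w$, with $s_{\mathtt{pn}}=1$ on both edges and all other scores zero, has $Z^*/Z_R=\alpha$.*

*Proof.* The two edges need opposite labels at $m$, so $Z^*=1$. Four times the relaxed value is
$$2+\mathbf v_0\cdot(\mathbf v_u-\mathbf v_w)-\mathbf v_m\cdot(\mathbf v_u+\mathbf v_w).$$
Maximizing over $\mathbf v_0$ and $\mathbf v_m$ gives $2+\|\mathbf v_u-\mathbf v_w\|+\|\mathbf v_u+\mathbf v_w\|$. This is at most $2+2\sqrt2$, with equality when $\mathbf v_u\perp\mathbf v_w$. Hence $Z_R=(1+\sqrt2)/2=1/\alpha$. ∎

### 3.2. An optimal rounding

To *stretch* a unit vector by a factor $\gamma$, we multiply its $\mathbf v_0$-component by $\gamma$ and renormalize. Fix
$$\gamma=\frac{\pi}{2\sqrt2},\qquad \varepsilon=\gamma^2-1,\qquad \mu=\frac1{15}.$$
The STRETCH rounding has three steps.

1. Stretch every vector by $\gamma$.
2. Apply hyperplane rounding to the stretched vectors.
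3. Draw one independent uniform $\xi\in[0,1]$. Relabel every node whose original vector satisfies $\xi<\mu(\mathbf v_0\cdot\mathbf v_u)^2$. Its new label is $\mathtt p$ if $\mathbf v_0\cdot\mathbf v_u>0$, and $\mathtt n$ otherwise.

The value of $\gamma$ is chosen so that the guarantee survives, to first order, when $\mathbf v_m$ in Lemma 1 is tilted. The third step helps clauses whose literals both lean towards $\mathbf v_0$.

Put $r_a=\sqrt{1+\varepsilon a^2}$ and $t(a)=A(\gamma a/r_a)$. Stretching sends $(a,b,x)$ to $(\gamma a/r_a,\ \gamma b/r_b,\ \hat x)$, where $\hat x=(x+\varepsilon ab)/(r_ar_b)$. After step 2 the clause holds with probability $N/4$, where
$$N=1+t(a)+t(b)+A(\hat x).$$
The following inequality is the core of the analysis. It is proved in the supplementary material.

**Lemma 2** *On $\Omega$,*
$$K:=(1-\mu b^2)N+4\mu b_+^2-\alpha S\ \ge\ 0.$$

**Theorem 1** *For nonnegative scores, STRETCH turns any feasible vector solution of value $Z'$ into a labelling with $E[Z]\ge\alpha Z'$. The integrality ratio is exactly $\alpha=2\sqrt2-2$, for Problem (QP), for MAX-DICUT and for MAX-2-AND.*

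*Proof.* Order the literals of a clause so that $a\ge b$. Suppose that $\xi\ge\mu b^2$. Step 3 then leaves the second literal alone. It can affect the first only if $|a|>|b|$, in which case $a>0$ and the literal becomes true. So a satisfied clause stays satisfied. If instead $\xi<\mu b^2$ and $b>0$, both literals become true.

The clause therefore holds with probability at least $(1-\mu b^2)N/4+\mu b_+^2$, which is at least $\alpha S/4$ by Lemma 2. Summing over clauses gives the guarantee, and hence $Z^*\ge\alpha Z_R$. Lemma 1 gives equality on one instance. ∎

### 3.3. The original rounding

The constant 0.796 comes from minimizing $P/S$ over single configurations with $S>0$. It makes no use of the optimality of the vectors. At an optimum, however, no stretch can increase the objective.

Stretch all vectors by $e^\lambda$. At $\lambda=0$, the derivatives of $a$, $b$ and $x$ are $a-a^3$, $b-b^3$ and $2ab-(a^2+b^2)x$. The derivative of $S$ is thus
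$$D=a-a^3+b-b^3+2ab-(a^2+b^2)x.$$
The next inequality is also proved in the supplementary material.

**Lemma 3** *On $\Omega$,*
$$H:=P-0.827\,S+0.09\,D\ \ge\ 0.$$

**Theorem 2** *For nonnegative scores, hyperplane rounding of any optimal vector solution has $E[Z]\ge0.827\,Z_R$. For a solution of value at least $(1-\delta)Z_R$, it has $E[Z]\ge(0.827-O(\sqrt\delta))Z_R$.*

*Proof.* Let $F(\lambda)$ be the relaxed value after stretching by $e^\lambda$. Summing Lemma 3 over clauses gives
$$E[Z]\ge0.827F(0)-0.09F'(0).$$
At an optimum, $F'(0)=0$.

For the second claim, note that stretches compose by adding their parameters $\lambda$, and the derivatives above are polynomials. So $|F''|$ is at most an absolute constant times the total weight. A uniformly random labelling shows that the total weight is at most $4Z_R$. Since $F(\lambda)\le F(0)+\delta Z_R$ for all $\lambda$, Taylor's theorem at $\lambda=\sqrt\delta$ gives $F'(0)\le O(\sqrt\delta)Z_R$. ∎

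## 4. Worst-case evaluation

We now show that hyperplane rounding falls short of $\alpha$, whichever optimal solution the solver returns.

**The network.** Take three paths $u_i\to m_i\to w_i$, for $i=1,2,3$, with $s_{\mathtt{pn}}=1$. Add the six edges $u_i\to w_j$ with $i\ne j$, each with $s_{\mathtt{pn}}=\eta=97/2470$. All other scores are zero.

**Theorem 3** *On this network the relaxation has a unique optimal Gram matrix, and hyperplane rounding of it has $E[Z]<0.828\,Z_R$.*

*Proof.* Let $\mathbf p_i=(\mathbf v_{u_i}-\mathbf v_{w_i})/2$ and $\mathbf q_i=(\mathbf v_{u_i}+\mathbf v_{w_i})/2$. These vectors are orthogonal, and their squared lengths sum to 1. Four times the relaxed value equals
$$\sum_i\big(2+2\mathbf v_0\cdot\mathbf p_i-2\mathbf v_{m_i}\cdot\mathbf q_i\big)+\eta\Big[\Big\|\sum_i\mathbf p_i\Big\|^2-\Big\|\sum_i\mathbf q_i\Big\|^2+\sum_i\big(2+4\mathbf v_0\cdot\mathbf p_i+\|\mathbf q_i\|^2-\|\mathbf p_i\|^2\big)\Big].$$
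By Cauchy–Schwarz this is at most $\sum_i\Psi(\|\mathbf p_i\|)$, where
$$\Psi(b)=2(1+b+c_b)+\eta(3+4b+b^2).$$
The function $\Psi$ is strictly concave, and $\Psi'$ vanishes at $b=72/97$, where $c_b=65/97$.

The bound $3\Psi(b)$ is attained exactly when $\mathbf p_i=b\mathbf v_0$, $\mathbf v_{m_i}=-\mathbf q_i/c_b$ and $\sum_i\mathbf q_i=0$. The last condition places the $\mathbf q_i$ at mutual angles of $120^\circ$. These conditions are feasible and determine the Gram matrix.

Up to the order of its literals, each path edge has configuration $(b,0,c_b)$, so $P=2$. Each of the other six edges has configuration $(b,b,x)$ with $x=(1+b^2)/2$. Since $A(b)\approx0.53250$ and $A(x)\approx0.56499$,
$$\frac{E[Z]}{Z_R}=\frac{2+\eta\,(1+2A(b)+A(x))}{1+b+c_b+\eta\,(1+2b+x)}<\frac{2.1033}{2.5403}<0.828.\qquad∎$$

## 5. Discussion

For nonnegative scores, the constant in the guarantee of Su et al. (2014) can be raised from 0.796 to 0.827 with no change to their algorithm, but not to 0.828. Changing the rounding raises it to $2\sqrt2-2$, and no further.

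Any larger constant requires a different relaxation. Triangle inequalities bound the two edge terms in Lemma 1 by $(1\mp\mathbf v_0\cdot\mathbf v_m)/2$, so they reduce the value on that network to 1. Together with Theorem 1, this shows that the smallest possible ratio between the relaxations with and without triangle inequalities is also exactly $2\sqrt2-2$.

Our guarantees hold against both $Z_R$ and $Z^*$. Our examples limit only guarantees against $Z_R$, which is the form stated by Su et al. (2014). We do not determine the worst value of $E[Z]/Z^*$ for hyperplane rounding.

## References

Alon, N., Sudakov, B., and Zwick, U. Constructing worst case instances for semidefinite programming based approximation algorithms. *SODA*, 2001.

Brakensiek, J., Huang, N., Potechin, A., and Zwick, U. Separating MAX 2-AND, MAX DI-CUT and MAX CUT. *FOCS*, 2023. arXiv:2212.11191.

Brakensiek, J., Huang, N., and Zwick, U. Tight approximability of MAX 2-SAT and relatives, under UGC. *SODA*, 2024. arXiv:2310.12911.

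Feige, U. and Goemans, M. Approximating the value of two prover proof systems, with applications to MAX 2SAT and MAX DICUT. *ISTCS*, 1995.

Feige, U. and Schechtman, G. On the optimality of the random hyperplane rounding technique for MAX CUT. *Random Structures & Algorithms*, 20(3), 2002.

Goemans, M. and Williamson, D. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *JACM*, 42(6), 1995.

Karloff, H. How good is the Goemans–Williamson MAX CUT algorithm? *SIAM J. Comput.*, 29(1), 1999.

Lewin, M., Livnat, D., and Zwick, U. Improved rounding techniques for the MAX 2-SAT and MAX DI-CUT problems. *IPCO*, 2002.

Su, H., Gionis, A., and Rousu, J. Structured prediction of network response. *ICML*, 2014.

## Supplementary material

Both lemmas concern a continuous function on the compact set $\Omega$, so it suffices to examine a minimizer.

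### A. Boundary configurations

Assume $a\ge b$. A boundary point of $\Omega$ is of one of two kinds.

**Aligned points** have $x=ab+c_ac_b$. Write $b=\cos2h$, $a=\cos(h-\phi)$ and $x=\cos(h+\phi)$, with $|\phi|\le h\le\pi/2$. With $y=\cos h=\sqrt{(1+b)/2}$,
$$S=2y(y+\cos\phi),\qquad P=4A(y)=2+2A(b).\tag{1}$$

**Opposed points** have $x=ab-c_ac_b$. Write $\arcsin a=\sigma+\tau$ and $\arcsin b=\sigma-\tau$. Put $y=\sin\sigma$ and $z=\cos\tau$, so that $|y|\le z\le1$. Then $a+b=2yz$, $ab=y^2+z^2-1$, $x=2y^2-1$, and
$$S=2y(y+z),\qquad P=4A(y)_+=2\big(A(a)+A(b)\big)_+.\tag{2}$$

Stretching divides both $x-ab$ and $c_ac_b$ by $r_ar_b$. It therefore preserves the interior and each kind of boundary point. It also preserves the order of $a$ and $b$ and the sign of $a+b$.

Let $U(y)=2A(y)/y$. The power series of $A$ and $U$ have nonnegative coefficients. On $[0,1]$, each function therefore dominates its odd-degree Taylor polynomials about any point of $[0,1)$. The tangents at $1/\sqrt2$ and $\sqrt3/2$ give
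$$U(y)\ge1.0277+0.5464y,\qquad U(y)\ge0.5327+1.1626y.$$
Using the first on $[0,0.8]$ and the second on $[0.8,1]$, we obtain
$$U(y)+0.09(1-y^2)\ge0.829(1+y)\qquad(0\le y\le1).\tag{3}$$
On both intervals the resulting quadratic inequality is tightest at $y=0.8$, where it holds.

### B. Proof of Lemma 2

We use $\alpha=0.82842\ldots$, $\varepsilon=0.23370\ldots$, $\alpha\varepsilon=0.19360\ldots$ and $2/(\pi\alpha)=0.76846\ldots$. Differentiation gives
$$\sqrt2\,t'(a)=\frac1{r_a^2c_a}=\sum_{k\ge0}e_ka^{2k},\qquad e_0=1,\quad e_1=\tfrac12-\varepsilon.\tag{4}$$
The coefficients $f_k$ of $1/c_a$, as a series in $a^2$, satisfy $f_k\ge f_{k-1}/2$. Since $e_k=f_k-\varepsilon e_{k-1}$, induction gives $0\le e_k\le f_k$. In particular, $t'$ is convex on $[0,1)$.

Write $K=N-\alpha S+\mu(4b_+^2-b^2N)$. Both $N$ and $S$ are symmetric in $a$ and $b$. For fixed $N\in[0,4]$, the last term is nondecreasing in $b$. Hence $K$ has a global minimizer with $a\ge b$. Also, $K\ge N-\alpha S$ whenever $b\ge0$.

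**The minimizer is not interior.** Suppose that it is. Use the coordinates $(a,b,\hat x)$, in which $S=1+a+b-\varepsilon ab+r_ar_b\hat x$. The first- and second-order conditions in $\hat x$ give
$$\sqrt{1-\hat x^2}=\frac{2(1-\mu b^2)}{\pi\alpha\, r_ar_b},\qquad\hat x\ge0.\tag{5}$$

If $b<0$, then $t''(b)=b\,t'(b)(c_b^{-2}-2\varepsilon r_b^{-2})\le0.53\,b\,t'(b)$. Since $0.53(1-\mu)>4\mu$,
$$K_{bb}=(1-\mu b^2)t''(b)-4\mu b\,t'(b)-2\mu N-\alpha\varepsilon r_a\hat x/r_b^3<0.$$
This is impossible at a minimum. So $a\ge b\ge0$, and the conditions $K_a=K_b=0$ read
$$(1-\mu b^2)t'(a)=\alpha\big(1-\varepsilon b+\varepsilon a\hat x\,r_b/r_a\big),\tag{6}$$
$$(1-\mu b^2)t'(b)+2\mu b(4-N)=\alpha\big(1-\varepsilon a+\varepsilon b\hat x\,r_a/r_b\big).\tag{7}$$

*First, we bound $a$.* The right side of (6) is at most $\alpha(1+\varepsilon a-\varepsilon b)\le\alpha(1+\varepsilon a)(1-\mu b^2)$. Thus $t'(a)\le\alpha(1+\varepsilon a)$. This inequality holds at $0$. It fails at $0.78$, where the left side exceeds $0.989$ and the right side is below $0.980$. Convexity gives $a<0.78$.

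*Second, we use (7).* We now have $r_a<1.069$ and $t(b)\le t(a)<0.602$. Equation (5) gives $\hat x<0.764$, so $A(\hat x)<0.554$ and $N<2.758$. Therefore
$$2\mu(4-N)>0.165>\alpha\varepsilon\hat x\,r_a/r_b.$$
By (7) and (4), $\alpha(1-\varepsilon a)\ge(1-\mu b^2)t'(b)\ge(1+0.18b^2)/\sqrt2$. Hence
$$a\le0.627-0.65b^2.\tag{8}$$

*Third, we use (6).* Put $q=r_a^{-2}\in[0.81,1]$. By (5),
$$(\hat x\,r_b/r_a)^2\ge q(1-0.5906q)\ge0.409>0.639^2.$$
So (6) implies
$$b\ge g(a):=\frac{\alpha-t'(a)}{\alpha\varepsilon}+0.639a.$$
The function $g$ is concave, with $g(0)>0.62$, $g(0.54)>0.56$ and $g(0.627)>0.38$. By (8), $a\le0.627$, so $b>0.38$. Then (8) gives $a<0.54$, so $b>0.56>a$. This is a contradiction.

**Aligned points.** By (1), $N=2+2t(b)$ and
$$\alpha S\le 2\alpha y(1+y)=R(b):=\alpha\big(1+b+\sqrt{2+2b}\big).$$
The function $R$ is concave, with $R(0)=2$ and $R'(0)=\sqrt2$. If $b\ge0$, then (4) gives $N\ge2+\sqrt2b\ge R(b)$.

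For $b=-u<0$, we must show
$$2(1-\mu u^2)(1-t(u))\ge R(-u).\tag{9}$$

Suppose $u\ge0.84$, so that $y\le0.283$. Integrating (4) over $[u,1]$ gives
$$1-t(u)\ge\frac{\arccos u}{\sqrt2\gamma^2}\ge\frac{\sqrt2\,y}{\gamma^2}.$$
The left side of (9) is then at least $2.139y$, and the right side is at most $2.126y$.

Suppose $u\le0.84$. By (4), the quotient $\big(2t(u)-\sqrt2u-\tfrac{\sqrt2}3e_1u^3\big)/u^5$ is nondecreasing. It is below $0.161$ at $0.84$, since $2t(0.84)<1.3294$. Hence
$$\sqrt2u\le2t(u)\le\sqrt2u+0.126u^3+0.161u^5.$$
The left side of (9) is therefore at least $2-\sqrt2u-0.134u^2-0.032u^3-0.161u^5$. The binomial series gives
$$R(-u)\le2-\sqrt2u-0.146u^2-0.073u^3-0.045u^4-0.032u^5.$$
The difference is at least $u^5(0.012u^{-3}+0.041u^{-2}+0.045u^{-1}-0.129)$. The bracket is decreasing and is positive at $0.84$. This proves (9).

**Opposed points.** If $y\le0$, then $S\le0$ by (2), so $K\ge0$. Let $y>0$. Then $a+b>0$ and $N=2t(a)+2t(b)$.

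Suppose $b<0$. Fix $b$ and vary $a\in[-b,1]$ along the opposed points, where $S=(1+a)(1+b)-c_ac_b$. At $a=-b$ we have $K=0$. Since $1+b\le c_b\le1-\mu b^2$,
$$\frac{dK}{da}=\frac{\sqrt2(1-\mu b^2)}{r_a^2c_a}-\alpha\Big(1+b+\frac{ac_b}{c_a}\Big)\ge\frac{c_b}{r_a^2c_a}\Big(\sqrt2-\alpha r_a^2(a+c_a)\Big).$$
If $a^2\le0.88$, then $\alpha r_a^2<1$ and $a+c_a\le\sqrt2$. Otherwise $\alpha r_a^2<1.023$ and $a+c_a<1.35$. In both cases the derivative is nonnegative, so $K\ge0$.

Suppose $b\ge0$. Stretching increases $\arcsin a$ by an angle whose sine is $(\gamma-1)ac_a/r_a\ge(1-1/\gamma)ac_a$, and likewise for $b$. Moreover,
$$ac_a+bc_b=\sin2\sigma\cos2\tau=2yc_y(2z^2-1)\ge0.$$
As $\frac4\pi(1-1/\gamma)>0.12$, we get
$$\frac K{2y}\ge U(y)+0.12\,c_y(2z^2-1)-\alpha(y+z).$$
The right side decreases in $z\in[0,1]$, and at $z=1$ it is nonnegative by (3). ∎

### C. Proof of Lemma 3

By symmetry, assume $a\ge b$. The coefficients in (10) and (11) below are rounded, each with error under $10^{-4}$. On the stated ranges, this changes the values by less than $0.0002$.

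**Interior minimizers.** Put $k=0.827+0.09(a^2+b^2)$. The conditions $H_x=0$ and $H_{xx}\ge0$ give $A'(x)=k\ge0.827$ and $x\ge0$. Hence $x>0.638$. The condition $H_{bb}\ge0$ gives
$$b\Big(\frac2{\pi c_b^3}-0.54\Big)\ge0.18x>0.114.$$
The left side is increasing in $b$ and is below $0.108$ at $0.39$. So $a\ge b>0.39$.

Now
$$H(a,b,x)=\tfrac12H(a,a,x)+\tfrac12H(b,b,x)-0.09(a-b)^2,$$
and $(a-b)^2\le2(a-0.6)^2+2(b-0.6)^2$. It thus suffices to prove $H(a,a,x)\ge0.36d^2$ for $d=a-0.6\in[-0.21,0.4]$ and $x\in[0.638,1]$.

With $k=0.827+0.18a^2$,
$$H(a,a,x)=0.173+2A(a)-1.474a+0.18a^2-0.18a^3+A(x)-kx.$$
On $[0.638,1)$ we have $A''\ge0.88$. Expanding about $1/\sqrt2$ and minimizing the resulting quadratic gives
$$A(x)-kx\ge\frac12-\frac k{\sqrt2}-\frac{(k-2\sqrt2/\pi)^2}{1.76}.$$
Replace $A(a)$ by its cubic Taylor polynomial about $0.6$. Then $H(a,a,x)-0.36d^2$ is bounded below by
$$0.0032-0.0115d+0.0900d^2+0.8897d^3-0.0184d^4.\tag{10}$$
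For $d\ge0$, the first three terms sum to more than $0.002$, and the last two have a nonnegative sum. For $d=-e<0$, (10) is at least
$$0.001+e^3(0.0022e^{-3}+0.0115e^{-2}+0.09e^{-1}-0.894).$$
The bracket is decreasing and is positive at $e=0.21$. So (10) exceeds $0.001$ throughout, and $H>0$.

**Aligned points.** By continuity we may assume $y>0$. Put $w=\sin h$, and recall that $b=2y^2-1$. Substitution gives
$$\frac D{2y}=w^2b(2y+\cos\phi)+b\sin^2\phi\cos\phi-2wy(w^2-\sin^2\phi)\sin\phi.$$
Let $L(y)=U(y)-0.827(1+y)+0.09w^2b(1+2y)$. Using (1), $1-\cos\phi\ge\frac12\sin^2\phi$ and $\sin^2\phi\le w^2$, we obtain
$$\frac H{2y}\ge L(y)+Q\sin^2\phi-0.18w^3y\,|\sin\phi|,\qquad Q=0.4135+0.09\,b\big(\cos\phi-\tfrac12w^2\big).$$
If $b\ge0$, then $\cos\phi\ge y>w^2/2$, so $Q\ge0.4135$. If $b<0$, then $Q\ge0.4135-0.045(1-2y^2)(1+y^2)\ge0.3685$.

Minimizing over $|\sin\phi|$ and using $w^2y^2\le1/4$ gives
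$$\frac H{2y}\ge L(y)-0.0055w^4=U(y)+\Pi(y),$$
where
$$\Pi(y)=-0.9225-1.007y+0.281y^2+0.54y^3-0.1855y^4-0.36y^5.$$

On $[0,0.43]$, $\Pi$ is decreasing and $\Pi(0.43)>-1.2723$, while $U\ge4/\pi>1.2732$.

On $[0.43,1]$, put $d=y-1/\sqrt2\in[-0.278,0.293]$ and replace $U$ by its quintic Taylor polynomial about $1/\sqrt2$. Then $U+\Pi$ is bounded below by
$$0.0011+0.0345d+0.6250d^2+0.1571d^3+2.9981d^4+10.6537d^5.\tag{11}$$
The last two terms have a nonnegative sum. The others sum to at least $0.0011+0.0345d+0.58d^2>0.0005$. Hence $H\ge0$.

**Opposed points.** Substitution gives $D=2yB$, where
$$B=z(3y^2+3z^2-2-4y^2z^2)+2y(1-y^2)(2z^2-1).$$
For $0\le z\le1$,
$$B_z=3y^2-2+(9-12y^2)z^2+8y(1-y^2)z\le\max(3y^2-2,\ 7-9y^2)+8|y|\le9.$$
So $T=0.827(y+z)-0.09B$ is increasing in $z$. By (2), $H=4A(y)_+-2yT$.

If $y\le0$, then $T$ vanishes at $z=-y$. Thus $T\ge0$ and $H\ge0$. If $y>0$, taking $z=1$ gives
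$$\frac H{2y}\ge U(y)-0.827(1+y)+0.09(1-y^2)(1+2y),$$
which is nonnegative by (3). ∎
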